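Claude

*Autonomous unpublished manuscript*

MSC 62C10, 62L05, 62G35

# THE EFFECTIVE VARIANCE IN A ONE-ARMED BANDIT PROBLEM WITH BOTH UNKNOWN PARAMETERS AND NON-GAUSSIAN INCOMES

In the Gaussian one-armed bandit problem, an unknown variance does not change the limiting Bayesian risk. We determine how far this extends to i.i.d. incomes whose distribution has an unknown shape. The mean and the variance $D\in[\underline D,\overline D]$ have a continuous positive prior density, and the regret is maximized over the shape. For $N$ data items, the mean ranges over $|m|\le cN^{-1/2}$, where $c\to\infty$, and there are at least $c^2$ batches. We find the exact leading term of the risk. In it, $D$ is replaced by an explicit effective variance, which depends on how much the upper tail may violate the uniform Lindeberg condition. If the shape is unrestricted, the effective variance is at least $(D+\overline D)/2$. We also find the exact asymptotic trade-off between the risks for Gaussian and for non-Gaussian incomes.

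*Keywords: one-armed bandit; Bayesian approach; unknown variance; batch processing; Lindeberg condition.*

## Introduction

Our starting point is the work of Kolnogorov [1], which develops [2]. We first recall its conclusion. A total of $N=MK$ data items are processed in $K$ batches of size $M$ by one of two actions. The first action has a known mean income, taken to be zero. The second has an unknown mean $m$ and an unknown variance $D\in[\underline D,\overline D]$, where $0<\underline D<\overline D<\infty$. On the grounds of the central limit theorem, batch incomes are taken to be Gaussian. The control then depends on the cumulative income $X$ and the sum of squared deviations $S$. As $K\to\infty$, the recursion for the Bayesian risk turns into a differential equation in which $S$ is only a parameter. Thus the variance can be estimated early and then treated as known.

However, the central limit theorem is not uniform over distributions with a given variance. A rare large income can carry a fixed share of the variance and also decide the sign of $m$. We find how much of the conclusion of [1] survives this effect.

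Formally, the second action gives i.i.d. incomes $\xi$ with distribution $F$, and the first gives zero income. If a strategy $\sigma$, possibly randomized, applies the second action to $T$ items, its regret is
$$L_N(\sigma,F)=m^-\,\mathbf E T+m^+\,\mathbf E(N-T),\qquad m^\pm=\max(\pm m,0).$$
Let $\|\cdot\|$ be the $L^2$ norm and $Z$ a standard normal variable. Fix $\eta\in[0,\overline D]$ and a function $\omega(x)\ge\|(\overline D^{1/2}Z-x)^+\|$ that tends to zero as $x\to\infty$. Denote by $\mathcal F_\eta(m,D)$ the set of distributions with mean $m$ and variance $D$ such that
$$\|(\xi-m-x)^+\|\le\eta^{1/2}+\omega(x)\quad\text{for all }x\ge0. \tag{1}$$
So $\eta$ bounds the variance that can escape to $+\infty$. The normal distribution always satisfies (1). For $\eta=0$, (1) is a uniform Lindeberg condition on the upper tail. For $\eta=\overline D$, it imposes no restriction.

Put $m=a\alpha$ with $a=cN^{-1/2}$. Let $(\alpha,D)$ have a fixed continuous positive density $\varrho$ on $[-1,1]\times[\underline D,\overline D]$. Up to a constant factor in $c$, this is the scaling of [1]. Define
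$$L^\eta(\sigma;m,D)=\sup_{F\in\mathcal F_\eta(m,D)}L_N(\sigma,F),\qquad R_\eta(\sigma)=\iint L^\eta(\sigma;a\alpha,D)\varrho(\alpha,D)\,d\alpha\,dD.$$
The supremum is upper semianalytic, hence Lebesgue measurable. Let $R_G(\sigma)$ be the same integral with $F$ normal. This is the criterion minimized in [1].

For known variance, the Gaussian problem was studied in [3]. Lai [4] found the exact $\ln^2N$ asymptotics of the Bayesian risk for one-parameter exponential families. For a fixed distribution, the optimal logarithmic regret is a minimal-divergence quantity [5], attained under a known moment bound in [6]. The difficulty that an unknown variance causes for heavy tails is known in estimation [7, 8]. For bandits with unknown moment bounds it is studied in [9, 10]. Polynomial regret of optimized strategies under misspecification was shown in [11]. To our knowledge, neither the exact Bayesian constant for the classes (1) nor the trade-off in Theorem 2 has been obtained before.

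The article is organized as follows. Section 1 defines the effective variance and states the results. Section 2 proves the lower bounds, and Section 3 constructs strategies that attain them. The conclusion follows.

## 1. Effective Variance and Bayesian Risk

All limits are taken along an arbitrary sequence of triples $(c,M,K)$ with
$$c\to\infty,\qquad K\ge c^2. \tag{2}$$
This includes a fixed prior with one-by-one processing, for which $a=M=1$ and $c^2=N$. Put
$$\ell=\ln c^2,\qquad A=\frac{\ell^2}{2a}=2N^{1/2}\frac{\ln^2c}{c},\qquad \langle f\rangle=\int_{\underline D}^{\overline D}f(D)\varrho(0,D)\,dD.$$

For $0<u<v$, let
$$V(u,v)=\frac{(v-u)^2}{2\,(v-u-u\ln(v/u))}=\left(\int_0^1\frac{2s\,ds}{u+s(v-u)}\right)^{-1}. \tag{3}$$
By continuity, put $V(v,v)=v$ and $V(0,v)=v/2$. This function appears, for close means, in the minimal divergence between distributions with given means and variances [12, Theorem 2]. The integrand in (3) is concave in $s$, and a harmonic mean does not exceed the arithmetic mean. Hence
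$$(u+v)/2\le V(u,v)\le(u+2v)/3. \tag{4}$$

The *effective variance* is the continuous function
$$V_\eta(D)=\max_{(D-\eta)^+\le g\le D}\Big\{g+V\big(D-g,\ \min(\eta,\overline D-g)\big)\Big\}. \tag{5}$$
The choice $g=D$ gives
$$V_\eta(D)\ge W_\eta(D):=D+\tfrac12\min(\eta,\overline D-D).$$
Clearly, $V_0(D)=D$. A weighted harmonic mean is superadditive, so for $\eta=\overline D$ the maximum is attained at $g=0$:
$$V_{\overline D}(D)=\frac{(\overline D-D)^2}{2\,(\overline D-D-D\ln(\overline D/D))}\ \ge\ \frac{D+\overline D}2 .$$

Strategies may observe individual incomes and change the action at any item. A *batch strategy* observes only batch totals and changes the action only between batches.

**Theorem 1.** *Under* (2), *for every* $\eta\in[0,\overline D]$,
$$\inf_\sigma R_\eta(\sigma)=(\langle V_\eta\rangle+o(1))A.$$
*This value is attained by batch strategies that switch to the first action at most once, on the basis of the current $X$, $S$ and number of processed batches.*

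*If $D$ is revealed to the strategy, the infimum of $R_\eta$ is $(\langle D\rangle+o(1))A$ for every $\eta$. The infimum of $R_G$ is also $(\langle D\rangle+o(1))A$, whether or not $D$ is revealed. Both values are attained by batch strategies.*

The Gaussian value $\langle D\rangle$ is the one-armed form of Lai's constant and is included for comparison. Thus an unknown variance alone costs nothing at the leading order, and neither does an unknown shape alone. Together they multiply the risk by $\langle V_\eta\rangle/\langle D\rangle$, which equals one if and only if $\eta=0$.

**Remark 1.** The sequence in (2) is arbitrary. Hence, for every $\rho<\langle V_\eta\rangle/\langle D\rangle$, there is $c_0$ such that $\inf R_\eta$ is at least $\rho$ times the Gaussian Bayesian risk of batch processing for all $c\ge c_0$, $K\ge c^2$ and $M\ge1$. So for $\eta>0$ the gap persists in the limit taken in [1], where $c$ is fixed and $K\to\infty$, provided $c$ is large. Larger batches do not remove it.

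Next, we find what protection against non-Gaussian incomes costs when the incomes are in fact Gaussian. For $\gamma\in[0,1]$, put
$$U_\gamma(D)=2\int_0^1\max\big(Dt,\ W_\eta(D)(t-\gamma)\big)\,dt.$$

**Theorem 2.** *Assume* (2) *and fix $\gamma\in[0,1]$. Every sequence of strategies with*
$$R_\eta(\sigma)\le c^{2\gamma+o(1)}A \tag{6}$$
*satisfies $R_G(\sigma)\ge(\langle U_\gamma\rangle-o(1))A$. There are batch strategies that satisfy* (6) *and have $R_G(\sigma)=(\langle U_\gamma\rangle+o(1))A$.*

Note that $U_0=W_\eta$. So if the shape is unrestricted and (6) holds with $\gamma=0$, the best risk on Gaussian data corresponds to the variance $(D+\overline D)/2$.

**Corollary.** *Assume* (2) *and put $\gamma_*=1-\underline D/W_\eta(\underline D)$. If $R_G(\sigma)=(\langle D\rangle+o(1))A$, then $R_\eta(\sigma)\ge c^{2\gamma_*-o(1)}A$. The exponent $\gamma_*$ is the best possible.*

*Proof.* If $0\le\gamma<\gamma_*$, then $U_\gamma(D)\ge D$ everywhere, with strict inequality near $\underline D$. By Theorem 2, (6) cannot hold along any subsequence. Since $W_\eta(D)/D$ is nonincreasing, $U_{\gamma_*}(D)=D$ for all $D$, which gives sharpness. □

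**Remark 2.** A compulsory initial stage of $k_0$ batches adds at most $k_0Ma\le k_0/a$ to the Gaussian Bayesian risk. So the corollary applies to the Bayesian strategy of [1] with bounded $k_0$. For a fixed prior, $M=1$ and unrestricted shape, the risk $R_\eta$ of that strategy is at least
$$N^{(\overline D-\underline D)/(\overline D+\underline D)-o(1)},$$
whereas the optimal risk is of order $\ln^2N$.

## 2. Passing to the Limit. Lower Bounds

For $t\in[0,1]$, put $\Delta=ac^{t-1}$, so that $\ln(N\Delta^2)=t\ell$. Define
$$f_\eta(t,D)=\Delta\,L^\eta(\sigma;-\Delta,D)/\ell,$$
and define $f_G$ in the same way for the normal distribution. After the substitution $\alpha=-c^{t-1}$, the contribution of $-1\le\alpha\le-1/c$ to $R_\eta(\sigma)$ equals
$$A\int_{\underline D}^{\overline D}\!\!\int_0^1 f_\eta(t,D)\,\varrho(-c^{t-1},D)\,dt\,dD, \tag{7}$$
and similarly for $R_G$. The density in (7) is bounded and tends to $\varrho(0,D)$ for $t<1$.

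We need three auxiliary results. Denote the Kullback–Leibler divergence by $\mathrm{KL}$.

**Lemma 1.** *Let $0\le g\le D\le D'\le\overline D$, $D\ge\underline D$, $D'-g\le\eta$ and $m<m'$. Put $w=g+V(D-g,D'-g)$. There are $P\in\mathcal F_\eta(m,D)$ and $Q\in\mathcal F_\eta(m',D')$ with*
$$\mathrm{KL}(P,Q)\le(m'-m)^2/(2w).$$
*If $g=D$, then $P$ is normal. If $g=D=D'$, then both are normal.*

*Proof.* Put $u=D-g$ and $v=D'-g$. Split $d=m'-m$ into $d_1=dg/w$ and $d_2=dV(u,v)/w$. We choose $Y$ with mean $0$ and variance $u$, and $Y'$ with mean $d_2$ and variance $v$. If $u=v$, take them normal. If $u<v$, put $J=(v-u)/d_2$ and
$$Y=J\,\Pi(u/J^2)-u/J,\qquad Y'=J\,\Pi(v/J^2)-u/J,$$
where $\Pi(x)$ is a Poisson variable with mean $x$. The divergence of these two distributions is $(v-u-u\ln(v/u))/J^2$. In both cases the divergence equals $d^2V(u,v)/(2w^2)$.

Let $P$ and $Q$ be the distributions of $m+g^{1/2}Z+Y$ and $m+d_1+g^{1/2}Z+Y'$, with independent summands. The normal summands have divergence $d^2g/(2w^2)$. The divergence of the sums is at most the sum of the divergences, which is $d^2/(2w)$. Condition (1) follows from Minkowski's inequality, because $u\le v\le\eta$ and $g\le\overline D$. □

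**Lemma 2.** *Let $0<\varepsilon<1$, $\underline D/4\le w\le\overline D$ and $\Lambda=N\Delta^2\ge1$. Let $P$ and $Q$ have means $-\Delta$ and $\varepsilon\Delta$, with $\mathrm{KL}(P,Q)\le\Delta^2/(2w)$. Put $y=\Delta L_N(\sigma,P)$ and $y'=\Delta L_N(\sigma,Q)$. Then*
$$y\ge2w\big(\ln\Lambda-\ln(1+y')\big)-C,$$
*where $C$ depends only on $\varepsilon$, $\underline D$, $\overline D$.*

*Proof.* We use the following inequality from [13]. If $p$ and $q$ are the expectations under $P$ and $Q$ of a $[0,1]$-valued function of the history, then
$$\mathrm{KL}(P,Q)\,\mathbf E_PT\ge p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$
The right-hand side is at least $p\ln(1/q)-\ln2$. For the function $1-T/N$, we have $p=1-y/\Lambda$ and $q=y'/(\varepsilon\Lambda)$, and the left-hand side is at most $y/(2w)$. If $y\le\Lambda^{1/4}$ and $\Lambda$ is large, it follows that
$$\ln\frac{\varepsilon\Lambda}{y'}\le\frac{y/(2w)+\ln2}{1-y/\Lambda}\le\frac y{2w}+1,$$
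which gives the claim. If $y>\Lambda^{1/4}$ or $\Lambda$ is bounded, then $y\ge2\overline D\ln\Lambda-C$. □

**Lemma 3.** *Fix $\varepsilon\in(0,1)$, $\delta>0$ and $\gamma\ge0$. For every $D$, choose $g$ and $D'$ as in Lemma 1, with $D'-D$ a multiple of $\delta$. Let $w(D)$ and $P$ be given by that lemma for $m=-\Delta$, $m'=\varepsilon\Delta$. If* (6) *holds, then*
$$\frac{\Delta L_N(\sigma,P)}{\ell}\ge\frac{2w(D)(t-\gamma)}{(1+\varepsilon)^2}-e(t,D),\qquad e\ge0,\quad\iint e\,dt\,dD\to0. \tag{8}$$
*If $g=D=D'$ for all $D$, it suffices to assume* (6) *for $R_G$, and $\sigma$ may depend on $D$.*

*Proof.* Apply Lemma 2 with $w(D)/(1+\varepsilon)^2$ in place of $w$. We have
$$y'\le\bar y(t,D):=\Delta\sum_{j\ge0:\ D+j\delta\le\overline D}L^\eta(\sigma;\varepsilon\Delta,D+j\delta).$$
The number of terms is bounded, $\varrho$ is bounded away from zero, and $\Delta\,dt=2a\,d\alpha/\ell$ for $\alpha=c^{t-1}$. Therefore $\iint\bar y\,dt\,dD=O(aR_\eta(\sigma)/\ell)$.

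Put $x=\max(1,aR_\eta(\sigma))$. Then $\ln(1+y')\le\ln x+\bar y/x$. By (6), $\ln x\le(\gamma+o(1))\ell$, and the integral of $\bar y/x$ tends to zero. Since $\ln\Lambda=t\ell$, this proves (8).

If $g=D=D'$, then $Q$ is normal and has the same variance as $P$. The same argument applies with $\bar y=y'$ and $R_G$. □

*Proof of the lower bounds in Theorem 1.* It suffices to consider subsequences on which the risk divided by $A$ is bounded, so we may take $\gamma=0$. Let $g$ be a maximizer in (5). Start from $D'=\min(g+\eta,\overline D)$ and round $D'-D$ down to a multiple of $\delta$. The conditions of Lemma 1 still hold. By uniform continuity of $V$, we have $w(D)\ge V_\eta(D)-\varepsilon$ for all $D$ if $\delta$ is small. Now (7) and (8) give
$$\liminf R_\eta(\sigma)/A\ge(1+\varepsilon)^{-2}\langle V_\eta-\varepsilon\rangle,$$
and we let $\varepsilon\to0$.

The choice $g=D=D'$ gives $\liminf R_G(\sigma)/A\ge\langle D\rangle$, even if $D$ is revealed. The same bound holds for $R_\eta$, since $R_\eta\ge R_G$. □

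*Proof of the lower bound in Theorem 2.* We may assume that $R_G(\sigma)/A$ is bounded. Apply Lemma 3 twice. The first time, take $g=D=D'$ and exponent zero. The second time, take $g=D$ and the given $\gamma$, with $D'-D$ equal to $\min(\eta,\overline D-D)$ rounded down to a multiple of $\delta$. Then $w(D)\ge W_\eta(D)-\delta$.

In both cases $P$ is the normal distribution with mean $-\Delta$ and variance $D$. Hence, up to an error whose integral tends to zero,
$$f_G(t,D)\ge2(1+\varepsilon)^{-2}\max\big(Dt,\ (W_\eta(D)-\delta)(t-\gamma)^+\big).$$
Substitute this into (7), pass to the limit, and let $\varepsilon,\delta\to0$. □

## 3. Stopping Rules. Upper Bounds

We begin with an elementary inequality. Its case $r=1$ is due to Delyon [14] and was used for sequential estimation with known variance in [15]. Inequalities of the same form with other weights appear in [16]. We need the weights that correspond to the Poisson pairs of Lemma 1.

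**Lemma 4.** *There are continuous functions $\kappa=\kappa(r)\ge1/6$ and $B=B(r)$ on $(0,1]$ such that $\kappa(1)=1/6$, $B(1)=1/3$, $\kappa(r)\to\infty$ as $r\to0$, and*
$$2(\kappa r+B)=V(r,1),\qquad e^{-y-\kappa y^2}\le1-y+By^2\quad\text{for all }y. \tag{9}$$
*Moreover, $B\ge\beta:=(1/2-\kappa)^+$, and for $y\le0$ the inequality holds with $\beta$ in place of $B$.*

*Proof.* For $r<1$, put
$$\lambda=\ln\frac1r,\qquad p=\frac{1-r}{V(r,1)}=2-\frac{2r\lambda}{1-r},\qquad\kappa=\frac{\lambda-p}{p^2},\qquad B=\frac{p-1+r}{p^2}.$$
By (4), $1-r<p\le2(1-r)/(1+r)<\lambda$, so $\kappa$ and $B$ are positive. The identity $r\lambda=(1-r)(1-p/2)$ gives the equality in (9).

The same identity shows that
$$\varphi(y)=(1-y+By^2)e^{y+\kappa y^2}-1$$
vanishes together with its derivative at $y=0$ and $y=p$. The derivative is a positive function times a cubic with positive leading coefficient. By Rolle's theorem, the third root of the cubic lies in $(0,p)$. So $\varphi$ attains its minimum at $0$ and $p$, which proves (9).

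As $r\to0$, we have $p\to2$ and $\kappa\to\infty$. As $s=1-r\to0$, we have $p=s+s^2/3+O(s^3)$ and $\lambda=s+s^2/2+O(s^3)$. This gives the values at $r=1$, where (9) holds by continuity.

Expanding (9) at $y=0$ gives $B\ge1/2-\kappa$. Together with (4), this yields $(r+2)/3\ge2\kappa r+1-2\kappa$, so $\kappa\ge1/6$.

Finally, let $y\le0$. The last claim holds for $\kappa=1/6$ by (9), and for $\kappa\ge1/2$ because $\ln(1-y)\ge-y-y^2/2$. For intermediate $\kappa$ it follows from the convexity of $e^{-y-\kappa y^2}$ in $\kappa$. □

**Lemma 5.** *For every $D\in[\underline D,\overline D]$, there is $r\in(0,1]$ such that*
$$2\big(\kappa D+\beta(\overline D-\eta)+B\eta\big)\le V_\eta(D). \tag{10}$$

*Proof.* If $\eta=0$, take $r$ with $\kappa(r)=1/2$. Let $\eta>0$. For $g$ between $g_-=(D-\eta)^+$ and $g_+=\min(D,\overline D-\eta)$, put $r=(D-g)/\eta$, with the convention $\kappa(0)=\infty$. We find $g$ such that $r>0$ and
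$$\beta(\overline D-\eta)=(1/2-\kappa)g.$$
By continuity, there are three cases.

- If $\kappa=1/2$ at some $g$, take that $g$.
- If $\kappa<1/2$ throughout, then $g_+\ne D$. Take $g=g_+=\overline D-\eta$.
- If $\kappa>1/2$ throughout, then $g_-\ne D-\eta$. Take $g=g_-=0$.

The left-hand side of (10) is then $g+2\eta(\kappa r+B)=g+V(D-g,\eta)$, which is one of the values in (5). □

Let $z_1,z_2,\dots$ be the batch incomes of the second action divided by $M^{1/2}$, extended to an infinite i.i.d. sequence. They have variance $D$ and mean $\mu=b\alpha$, where $b=cK^{-1/2}\le1$.

A *test* is a pair $(\psi,H)$, where $H>0$ and the measurable function $\psi$ satisfies $\psi(y)\le3/2$ and $|\psi(y)+y|\le Cy^2$ for some $C$ and all $y$. We call it *valid* for a class of distributions if, for every $C_0$, there is $\theta_0>0$ such that
$$\mathbf E e^{\psi(\theta z_1)}\le e^{H\theta^2}\qquad\text{for }0<\theta\le\theta_0,\quad0\le\mu\le C_0\theta, \tag{11}$$
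for all $M$ and all distributions of the class. We write $\mathcal F_\eta$ for the union of the sets $\mathcal F_\eta(m,D)$ over the admissible $(m,D)$.

**Lemma 6.** *Suppose that a test satisfies*
$$e^{\psi(y)}\le1-y+B_1y^2+B_2y^2\,\mathrm I(y>y_1)\quad\text{for all }y,$$
*where $B_1,B_2\ge0$ and $y_1>0$. If $H>B_1\overline D+B_2\eta$, then it is valid for $\mathcal F_\eta$.*

*Proof.* For $\mu\ge0$,
$$\mathbf Ee^{\psi(\theta z_1)}\le1+\theta^2\Big(B_1(\overline D+\mu^2)+B_2\,\mathbf E\big[z_1^2;\ z_1>y_1/\theta\big]\Big).$$
For $x>1$, we have $z\,\mathrm I(z>x^2)\le(z-x)^+/(1-1/x)$. So it suffices to prove that
$$\limsup_{x\to\infty}\ \sup\|(z_1-x)^+\|\le\eta^{1/2},$$
where the supremum is over $M$ and the distributions of the class with $|\mu|\le1$.

Split each centered income as $\min(\xi-m,x_0)+(\xi-m-x_0)^+$. Then $z_1=\mu+\zeta+\zeta'$, where $\zeta$ and $\zeta'$ are the centered normalized sums of the two parts. By (1), $\|\zeta'\|\le\eta^{1/2}+\omega(x_0)$.

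The centered first parts have variance at most $\overline D$ and do not exceed $x_1=x_0+\overline D^{1/2}$. Since $e^s\le1+s+e^{x_1}s^2/2$ for $s\le x_1$, we get $\mathbf Ee^\zeta\le\exp(\overline De^{x_1}/2)$ for every $M$. Hence $\|(\mu+\zeta-x)^+\|\to0$ uniformly as $x\to\infty$. Apply Minkowski's inequality and let $x_0\to\infty$. □

We now define the stopping rule. Fix a finite set of tests valid for some class, and numbers $\varepsilon\in(0,1)$ and $\gamma\in[0,1]$. By the definition of a test, there is $C_1$ such that $e^{\psi(y)/\varepsilon}\le1-y/\varepsilon+C_1y^2$ for all $y$ and all tests in the set. With $C_0=C_1(\overline D+1)$, it follows that
$$\mathbf Ee^{\psi(\theta z_1)/\varepsilon}\le1\qquad\text{for }\mu\ge C_0\theta. \tag{12}$$
Choose $\theta_0\le1$ so that (11) holds for this $C_0$. Consider the grid of numbers $\theta=\theta_0b(1+\varepsilon)^{-i}\ge K^{-1/2}$, $i=0,1,\dots$. It has $O(\ell)$ points. Put
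$$h(\theta)=\big(\ln(K\theta^2)-\gamma\ell\big)^++\varepsilon\ell .$$
Let $\tau$ be the first $k$ such that
$$\sum_{i=1}^k\big(\psi(\theta z_i)-H\theta^2\big)\ge h(\theta) \tag{13}$$
for some test and some grid point. The corresponding strategy applies the second action to the first $\min(\tau,K)$ batches and the first action to the rest. The level $\ln(K\theta^2)$ follows Lai [4], and the geometric grid is a standard device, see [17].

**Lemma 7.** *The rule $\tau$ has the following properties.*

(a) *Uniformly in $D$, we have $\int_0^1Na\alpha\,\sup\mathbf P(\tau<\infty)\,d\alpha=o(c^{2\gamma}A)$. The supremum is over the distributions of the class with mean $a\alpha$ and variance $D$.*

(b) *Uniformly over $\alpha<0$ and all distributions with $D\le\overline D$, we have $\mu^2\,\mathbf E\min(\tau,K)=O(\ell)$.*

(c) *Let $\alpha=-c^{t-1}$ with fixed $t\in(0,1)$. Suppose that, on some set of distributions, one of the tests and a number $\Gamma>0$ satisfy*
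$$\mathbf E\psi(\theta z_1)-H\theta^2\ge\theta|\mu|-\Gamma\theta^2 \tag{14}$$
*for all sufficiently small $\theta$ and $|\mu|$. Then, for large $c$, $\mathbf E\tau\le n$ on this set, where $n$ is a number with*
$$\mu^2n/\ell\to4\Gamma\big((t-\gamma)^++\varepsilon\big)/(1-\varepsilon^2).$$
*For normal distributions in the set, also $\mu^2\,\mathbf E(\tau-n)^+=o(\ell)$.*

*Proof.* (a) Fix a test and a grid point. We apply the maximal inequality for nonnegative supermartingales to the event that (13) ever occurs. By (11), its probability is at most $e^{-h(\theta)}$ if $\alpha\le C_0\theta/b$. By (12), it is at most $e^{-h(\theta)/\varepsilon}\le c^{-2}$ otherwise. Since $Na=c^2/a$, the contribution to the integral is at most
$$a^{-1}\big(C_0^2K\theta^2e^{-h(\theta)}+1\big)=O(c^{2\gamma}/a).$$
The sum over all tests and grid points is $O(\ell c^{2\gamma}/a)=o(c^{2\gamma}A)$.

(b) Let $\nu\ge\tau$ be the first time that (13) holds for one given test and grid point, and let $d$ be the mean of the summands. The summands do not exceed $3/2$. So, if $d>0$, Wald's identity gives
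$$\mathbf E\nu\le(h(\theta)+3/2)/d. \tag{15}$$
Every test satisfies $d\ge\theta|\mu|-C_2\theta^2$ for some $C_2$. Put $\delta=\min(\theta_0,1/(2C_2))$.

If $c|\alpha|\ge2/\delta$, the grid has a point in $[\delta|\mu|/2,\ \delta|\mu|]$. At this point $d\ge\delta\mu^2/4$ and $h(\theta)\le2\ell$, so (15) proves the claim. If $c|\alpha|<2/\delta$, then $\mu^2K=c^2\alpha^2=O(1)$.

(c) Here $|\mu|/b\to0$ and $K\mu^2=c^{2t}\to\infty$. So, for large $c$, the grid has a point $\theta$ between $|\mu|/(2\Gamma(1+\varepsilon))$ and $|\mu|/(2\Gamma)$. At this point
$$d\ge d_0:=(1-\varepsilon^2)\mu^2/(4\Gamma),\qquad\ln(K\theta^2)=t\ell+O(1).$$
By (15), we can take $n=(h(\theta)+3/2)/d_0$.

Let $\Sigma$ be the sum in (13) at $k=\nu$. Since $\Sigma\le dn$, we have $d(\nu-n)^+\le|\Sigma-d\nu|$. For normal incomes, the summands have variance $O(\theta^2)=O(\mu^2)$. Wald's second identity gives $\mathbf E(\Sigma-d\nu)^2=O(\mu^2n)=O(\ell)$. Hence $\mu^2\,\mathbf E(\nu-n)^+=O(\ell^{1/2})$. □

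For $\alpha>0$, the regret is at most $Na\alpha\,\mathbf P(\tau<\infty)$. For $m=-\Delta$, we have $\Delta L_N=\mu^2\,\mathbf E\min(\tau,K)$. The region $|\alpha|\le1/c$ contributes $O(1/a)=o(A)$ to the risk of any strategy. Below, the constants in $O(\varepsilon)$ do not depend on $\varepsilon$.

*Proof of the upper bounds in Theorem 1.* Take $\gamma=0$. For $r\in(0,1]$, consider the test
$$\psi(y)=-y-\kappa y^2,\qquad H=\beta(\overline D-\eta)+B\eta+\varepsilon.$$
Note that $\psi\le1/(4\kappa)\le3/2$. By Lemma 4 and the Taylor expansion at zero, the hypothesis of Lemma 6 holds with $B_1=\beta+\varepsilon/(2\overline D)$, $B_2=B-\beta$ and a small $y_1$. So the test is valid for $\mathcal F_\eta$.

By Lemma 5, continuity and compactness, there is a finite set of these tests such that, for each $D$, one of them satisfies $\kappa D+H\le V_\eta(D)/2+2\varepsilon$. For $\mu<0$ and any shape,
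$$\mathbf E\psi(\theta z_1)=\theta|\mu|-\kappa\theta^2(D+\mu^2).$$
Thus (14) holds with $\Gamma=V_\eta(D)/2+3\varepsilon$.

By Lemma 7, positive $\alpha$ contribute $o(A)$, the function $f_\eta$ is uniformly bounded, and
$$\limsup f_\eta(t,D)\le2V_\eta(D)t+O(\varepsilon),\qquad0<t<1.$$
The reverse Fatou lemma in (7) gives $\limsup R_\eta(\sigma)/A\le\langle V_\eta\rangle+O(\varepsilon)$. Now let $\varepsilon\to0$ sufficiently slowly. The rule depends only on $(X,S,k)$, because
$$\sum_{i=1}^k\psi(\theta z_i)=-\theta XM^{-1/2}-\kappa\theta^2(S+X^2/k)/M.$$

If $D$ is revealed, use the single test with $\kappa=1/6$ and $H=D/3+\varepsilon$. By (9), it is valid for all distributions with variance $D$, with constants independent of $D$. Condition (14) holds with $\Gamma=D/2+2\varepsilon$, so the same argument gives the value $\langle D\rangle$. The bound for $R_G$ follows from $R_G\le R_0$ and $V_0(D)=D$. □

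*Proof of the upper bound in Theorem 2.* Put $q=1/4+\varepsilon$ and consider two tests:
$$\begin{aligned}\psi_1(y)&=\min\big(1,\ \ln(1-y+qy^2)\big),&H_1&=q\overline D+\varepsilon,\\ \psi_2(y)&=\min\big(1,\ \ln(1-y+qy^2\,\mathrm I(y>1/2))\big),&H_2&=q\eta+\varepsilon.\end{aligned}$$
Logarithms of quadratics also arise in the dual problems of [6]. Both functions are bounded, and both tests are valid for $\mathcal F_\eta$ by Lemma 6. For all $y$,
$$\psi_1(y)=-y-(1/2-q)y^2+O(|y|^3),\qquad\psi_2(y)=-y-y^2/2+O(|y|^3).$$
So, for normal incomes, one of the two tests satisfies (14) with
$$\Gamma=\min\Big(\frac{D+\overline D}4,\ \frac D2+\frac\eta4\Big)+O(\varepsilon)=\frac{W_\eta(D)}2+O(\varepsilon).$$

Let $\tau'$ be the rule built from these tests with the given $\gamma$. Let $\tau_0$ be the rule of the preceding proof for $\eta=0$. It has exponent zero and $\Gamma=D/2+3\varepsilon$. Our strategy switches to the first action after $\max(\tau_0,\tau')$ batches.

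To bound $R_\eta$, apply Lemma 7(a) to $\tau'$ and Lemma 7(b) to both rules. This gives $R_\eta(\sigma)\le C(\varepsilon)c^{2\gamma}A$.

For $R_G$, positive $\alpha$ contribute $o(A)$ by Lemma 7(a) applied to $\tau_0$. Let $n_0$ and $n'$ be the numbers given by Lemma 7(c) for the two rules. Then
$$\mathbf E\max(\tau_0,\tau')\le\max(n_0,n')+\mathbf E(\tau_0-n_0)^++\mathbf E(\tau'-n')^+.$$
Hence, for $0<t<1$,
$$\limsup f_G(t,D)\le2\max\big(Dt,\ W_\eta(D)(t-\gamma)\big)+O(\varepsilon).$$
The function $f_G$ is uniformly bounded by Lemma 7(b), so (7) gives $\limsup R_G(\sigma)/A\le\langle U_\gamma\rangle+O(\varepsilon)$. Finally, let $\varepsilon\to0$ so slowly that these bounds persist and $C(\varepsilon)=c^{o(1)}$. □

## Conclusion

We found the leading term of the Bayesian risk for the classes (1) in the regime (2). Within these classes, the variance can be treated as known exactly when $\eta=0$. Otherwise it must be replaced by $V_\eta(D)$, and no strategy does better, even if it observes individual incomes. The statistics $X$ and $S$ of the Gaussian model still suffice to attain this risk. But for $\eta>0$, every strategy that is asymptotically optimal in the Gaussian model exceeds it by a power of $c$. The exact limit of the risk for fixed $c$ is not determined here. The Poisson distributions of Lemma 1 suggest that its description involves jump terms.
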